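# UNIVERSAL PORTFOLIOS FOR LINEAR FILTERS OF THE PAST IN POLYLOGARITHMIC TIME

Claude

*Autonomous unpublished manuscript*

Cross and Barron (2003) gave a universal portfolio whose cost per update is quadratic in the number of parameters. We show that the cost can be polylogarithmic when the side information is the $d$-dimensional state of a known, stable, linear time-invariant filter, such as the last $d$ returns or a bank of $d$ exponential moving averages. For a fixed number of stocks and input signals, and after a preparation that depends only on the filter, every period takes $O(\log^2 d)$ arithmetic operations, with no delay. If the realized covariance is the same in every period, the algorithm computes the Cross–Barron portfolio exactly, for a natural Gaussian prior. If the covariance varies between fixed positive definite bounds, a modified portfolio has the same cost and has regret $O(d\log T)$ on bounded signals. Computing the unmodified portfolio to high accuracy can then require time $d^{1-o(1)}$ per period, under the online matrix–vector conjecture. The algorithm also gives the exact forecasts of recursive least squares. For polynomially bounded data, a finite precision version uses a number of bit operations per period that is polylogarithmic in the horizon.

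KEY WORDS: universal portfolios, side information, recursive least squares, online algorithm

## 1. INTRODUCTION

Consider an investor who thinks that returns depend on the past but cannot say how far back the dependence goes. The investor keeps a long list of $d$ statistics, perhaps lagged returns or moving averages with many half-lives. The aim is to earn nearly as much as the linear function of these statistics that turns out best in hindsight. A longer list contains better rules, but it also costs more to learn and more to compute.

Cross and Barron (2003), extending Cover (1991) and Cover and Ordentlich (1996), addressed both costs. Under continuous rebalancing, the log wealth of a linearly parameterized rule is quadratic in the parameter. A Gaussian mixture of the rules therefore has a closed form. It loses about $\frac12\log T$ per parameter over $T$ periods, and each update takes order $d^2$ operations.

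One might expect order $d$ to be the least possible, since each observation changes all $d$ statistics and all their fitted coefficients. But the investor needs only the next position. We show that this can be found exactly without writing down either list. With $m$ stocks, and statistics produced from $n$ input signals by a known stable linear recursion, our results are as follows.

1. After a one-time preparation, the mean and variance of the Gaussian forecast can be computed exactly in $O((m+n)^3\log^2 d)$ arithmetic operations in every period (Theorem 5.1). When the realized covariance is constant, these two quantities determine the Cross–Barron portfolio.
2. When the realized covariance varies between fixed positive definite bounds, the same quantities drive a portfolio whose regret bound is larger only by a constant factor (Theorem 4.1). No bound on returns is needed. There is also a discretely traded, long-only version for bounded returns (Theorem 3.1).
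3. Under the online matrix–vector conjecture, the original portfolio cannot be computed this quickly to high accuracy when the variance changes (Theorem 4.2).
4. If the data are polynomially bounded, words of $O(\log T)$ bits suffice for the continuously traded portfolio (Theorem 5.2).

The cost in the first result has the same order as that of the standard method for running a single, known filter without delay (Fischer and Stockmeyer 1974; Gardner 1995; see van der Hoeven 2007 for an asymptotic refinement). In this sense, learning the best rule costs no more than following one.

The computation in question is recursive least squares, which has a long history. The regret bounds of Vovk (2001), Azoury and Warmuth (2001), and Hazan, Agarwal, and Kale (2007) come with order $d^2$ updates. For lagged regressors, order $d$ was reached by Ljung, Morf, and Falconer (1978) and Cioffi and Kailath (1984), using the low rank differences of Morf, Sidhu, and Kailath (1974). Merched and Sayed (2001) extended such recursions to other orthonormal filter structures. Singer and Feder (1999) mixed over all orders at linear cost. Our Lemma 5.1 is a version of these classical recursions.

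The closest work is that of Slock and Maouche (1994) and Maouche and Slock (2000). They accumulate the updates over a block of samples and apply them with the fast Fourier transform. Their cost per sample is sublinear but at least of order $\sqrt d$, and the output is delayed by a block. Nearly linear total time is known for batch problems, in which all data are available at the outset (Ammar and Gragg 1988; see also Shi and Woodruff 2019). We use the ideas of accumulating updates and of doubling block lengths. The new difficulty is that each forecast must be issued at once, and the filter then changes in a way that depends on that forecast. We know of no earlier exact online method with polylogarithmic cost. Work on continuous side information since 2003, such as Bhatt, Ryu, and Kim (2022), has considered other target classes.

## 2. PRELIMINARIES

There are $m$ stocks and cash. A portfolio $b\in\mathbf R^m$ lists the fractions of wealth in the stocks. Rebalancing to $b$ throughout period $t$ multiplies wealth by $\exp\gamma_t(b)$. Initial wealth is 1. Primes denote transposes, and $|\cdot|$ is the Euclidean or Frobenius norm.

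At the start of period $t$ the investor sees a signal $u_t\in\mathbf R^n$. It may contain the latest returns, nonlinear functions of them, outside information, or a constant. We set $u_t=0$ for $t\le0$.

DEFINITION 2.1. Let $F$ be a $d\times d$ matrix of spectral radius less than 1 and let $G$ be $d\times n$. Define the state by
$$s_t=Fs_{t-1}+Gu_t,\qquad s_0=0.$$
The *linear filter class* $(F,G)$ consists of the rules $b_t=\theta's_t$, $\theta\in\mathbf R^{d\times m}$, with wealths $W_T(\theta)=\exp\sum_{t\le T}\gamma_t(\theta's_t)$. The *regret* of a strategy with wealth $\widehat W_T$ against $\theta$ is $\log(W_T(\theta)/\widehat W_T)$.

The *lag class of order $\ell$* has $s_t=(u_t,\dots,u_{t-\ell+1})$ and $d=n\ell$. A diagonal $F$ with entries in $(0,1)$ gives a bank of exponential moving averages.

Discarding unreachable states and changing coordinates does not alter the set of rules. We therefore assume that $\sum_{j\ge0}F^jGG'F'^j=I$, or equivalently $FF'+GG'=I$. Lag classes already have this form. In these coordinates $|\theta|^2$ is the sum of the squared weights that the rule puts on past signals.

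The rows of $(F\ \ G)$ are orthonormal, so they can be completed by $n$ rows $(C\ \ D)$ to an orthogonal matrix. With $\tilde u_t=Cs_{t-1}+Du_t$ we get
$$|s_t|^2-|s_{t-1}|^2=|u_t|^2-|\tilde u_t|^2. \tag{2.1}$$

All our portfolios are built on one recursion. Put $A_t=I+\sum_{i\le t}s_is_i'$ and $\theta_0=0$, and let
$$f_t=\theta_{t-1}'s_t,\qquad g_t=s_t'A_{t-1}^{-1}s_t,\qquad \theta_t=\theta_{t-1}+A_{t-1}^{-1}s_t\,\varepsilon_t'. \tag{2.2}$$
The correction $\varepsilon_t\in\mathbf R^m$ is chosen at the end of period $t$. The choice $\varepsilon_t=(y_t-f_t)/(1+g_t)$ is recursive least squares with responses $y_t$.

Write $U_T=\sum_{t\le T}|u_t|^2$. By (2.1), $|s_t|^2\le U_T$ for $t\le T$. The determinant lemma and the inequality of arithmetic and geometric means give
$$\Delta_T\equiv\sum_{t\le T}\log(1+g_t)=\log\det A_T\le d\log\Big(1+\frac1d\sum_{t\le T}|s_t|^2\Big)\le d\log\Big(1+\frac{TU_T}d\Big). \tag{2.3}$$
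For a lag class the first inequality gives $\Delta_T\le d\log(1+U_T/n)$. For any fixed class and bounded signals it gives $\Delta_T\le d\log T+O(1)$.

## 3. A UNIVERSAL PORTFOLIO WITH DISCRETE TRADING

### 3.1. Construction and Analysis

We first restrict positions to a closed convex set $B$ containing 0, such as the long-only set $B^+=\{b\ge0:\sum_jb_j\le1\}$.

#### 3.1.1. Investment Conditions.

There are $L,\kappa>0$ such that, for all $t$ and all $b,\bar b\in B$:

1. $|\nabla\gamma_t(b)|\le L$.
2. $\gamma_t(\bar b)\le\gamma_t(b)+\nabla\gamma_t(b)'(\bar b-b)-\frac\kappa2|\bar b-b|^2$.

For example, suppose a period contains finitely many trading dates with return vectors $\rho_i$, so that $\gamma_t(b)=\sum_i\log(1+b'\rho_i)$. Suppose that the price relatives lie in $[\frac12,2]$, that $|\sum_i\rho_i|\le L_1$, and that $4\kappa I\preceq\sum_i\rho_i\rho_i'\preceq L_2I$. On $B^+$ the Hessian then lies between $-4L_2I$ and $-\kappa I$, so the conditions hold with $L=L_1+4L_2$.

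The investor holds the point $\widehat b_t$ of $B$ nearest to $f_t$ and sets
$$\varepsilon_t=\frac{\widehat b_t-f_t}{g_t}+\frac{\nabla\gamma_t(\widehat b_t)}{\kappa(1+g_t)}.$$
If $g_t=0$, then $s_t=0$ and the first term is taken to be zero. This is an online Newton step with the projection of Luo et al. (2016). What matters here is that its matrix $A_t$ gives all periods equal weight.

THEOREM 3.1. *Suppose the investment conditions hold. For every $\theta$ whose positions $\theta's_1,\dots,\theta's_T$ lie in $B$,*
$$\log\frac{W_T(\theta)}{\widehat W_T}\le\frac\kappa2|\theta|^2+\frac{L^2}{2\kappa}\Delta_T.$$

*Proof.* Periods with $s_t=0$ contribute nothing. In the others write $\|\theta\|_t^2=\operatorname{tr}(\theta'A_t\theta)$, $b=\theta's_t$ and $\nabla=\nabla\gamma_t(\widehat b_t)$. Let $\theta^\circ=\theta_{t-1}+A_{t-1}^{-1}s_t(\widehat b_t-f_t)'/g_t$, so that $\theta^{\circ\prime}s_t=\widehat b_t$. By the projection property,
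$$\|\theta-\theta_{t-1}\|_{t-1}^2-\|\theta-\theta^\circ\|_{t-1}^2=\frac{2(b-\widehat b_t)'(\widehat b_t-f_t)+|\widehat b_t-f_t|^2}{g_t}\ge0.$$
Since $\theta_t=\theta^\circ+A_t^{-1}s_t\nabla'/\kappa$,
$$\|\theta-\theta_t\|_t^2=\|\theta-\theta^\circ\|_{t-1}^2+|b-\widehat b_t|^2-\frac2\kappa\nabla'(b-\widehat b_t)+\frac{|\nabla|^2}{\kappa^2}\frac{g_t}{1+g_t}.$$
The investment conditions now give
$$\gamma_t(b)-\gamma_t(\widehat b_t)\le\frac\kappa2\big(\|\theta-\theta_{t-1}\|_{t-1}^2-\|\theta-\theta_t\|_t^2\big)+\frac{L^2}{2\kappa}\log(1+g_t).$$
Sum over $t$. □

## 4. UNIVERSALITY WITH CONTINUOUS TRADING

### 4.1. Construction and Analysis

Now allow short sales and continuous rebalancing. Let $\mu_t$ be the change in log prices over period $t$, let $K_t$ be their realized covariance, and put $y_t=\mu_t+\frac12\operatorname{diag}K_t$. Under their minimal path conditions, Theorem 4.1 of Cross and Barron (2003) gives
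$$\gamma_t(b)=y_t'b-\tfrac12b'K_tb. \tag{4.1}$$
We take (4.1) as the description of the market. As in their Lemma 4.1, capital divided among several constant rebalanced portfolios earns the corresponding average of their wealths.

#### 4.1.1. Volatility Conditions.

1. The investor knows a positive definite $K_*$ with $K_t\succeq K_*$ for all $t$.
2. There is a $\Gamma$, which need not be known, with $\operatorname{tr}(K_*^{-1}K_t)\le\Gamma$ for all $t$.

If $K_t=K_*$ for all $t$, then $\Gamma=m$. With one stock this can be arranged on any path with continuous, unbounded quadratic variation, by ending each period when a fixed amount of variance has been realized.

At the start of period $t$ the investor divides current wealth among constant rebalanced portfolios according to $N(f_t,g_tK_*^{-1})$. When the part of the period elapsed so far has statistics $(y,K)$, the combined position is
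$$\widehat b=f_t+g_t(K_*+g_tK)^{-1}(y-Kf_t). \tag{4.2}$$
Given $f_t$ and $g_t$, this costs $O(m^3)$ operations, whatever $d$ may be. At the end of the period the investor sets
$$\varepsilon_t=(K_*+g_tK_t)^{-1}(y_t-K_tf_t). \tag{4.3}$$
Thus the mean is moved using the true covariance $K_t$, while the precision is increased as though the covariance had been $K_*$. The mean step is an implicit update in the sense of Kulis and Bartlett (2010).

THEOREM 4.1. *Suppose the volatility conditions hold. For all signals, all returns, all $T$ and all $\theta$,*
$$\log\frac{W_T(\theta)}{\widehat W_T}\le\frac12\operatorname{tr}(\theta K_*\theta')+\frac\Gamma2\Delta_T.$$
*If $K_t=K_*$ for all $t$, the strategy is exactly the Cross–Barron portfolio for the prior with density proportional to $\exp\{-\frac12\operatorname{tr}(\theta K_*\theta')\}$.*

For a fixed class and bounded signals, the wealth ratio is therefore $O(T^{\Gamma d/2})$, uniformly over bounded sets of $\theta$. At constant covariance this is the rate $T^{md/2}$ of Cross and Barron for $md$ parameters.

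*Proof.* Let $b^*=f_t+g_t\varepsilon_t=\theta_t's_t$. By (4.3), $\nabla\gamma_t(b^*)=K_*\varepsilon_t$. Completing the square in the Gaussian integral gives
$$\log\frac{\widehat W_t}{\widehat W_{t-1}}=\gamma_t(b^*)-\frac{g_t}2\varepsilon_t'K_*\varepsilon_t-\frac12\log\det(I+g_tK_*^{-1}K_t). \tag{4.4}$$
Now write $\|\theta\|_t^2=\operatorname{tr}(\theta'A_t\theta K_*)$ and $e=\theta's_t-b^*$. From (2.2),
$$\|\theta-\theta_{t-1}\|_{t-1}^2=\|\theta-\theta_t\|_{t-1}^2+2e'K_*\varepsilon_t+g_t\varepsilon_t'K_*\varepsilon_t,$$
$$\|\theta-\theta_t\|_t^2=\|\theta-\theta_t\|_{t-1}^2+e'K_*e.$$
Also $\gamma_t(\theta's_t)=\gamma_t(b^*)+e'K_*\varepsilon_t-\frac12e'K_te$. Since $K_t\succeq K_*$,
$$\gamma_t(\theta's_t)\le\gamma_t(b^*)-\frac{g_t}2\varepsilon_t'K_*\varepsilon_t+\frac12\|\theta-\theta_{t-1}\|_{t-1}^2-\frac12\|\theta-\theta_t\|_t^2. \tag{4.5}$$
Each eigenvalue $\lambda$ of $K_*^{-1}K_t$ is at least 1, so $1+g_t\lambda\le(1+g_t)^\lambda$. The log determinant in (4.4) is thus at most $\Gamma\log(1+g_t)$. Subtracting (4.4) from (4.5) and summing proves the bound.

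If $K_t=K_*$ throughout, (4.5) is an equality. Summing it shows that the prior weighted by $W_{t-1}(\theta)$ has density proportional to $\exp\{-\frac12\|\theta-\theta_{t-1}\|_{t-1}^2\}$. Under this law $\theta's_t$ is $N(f_t,g_tK_*^{-1})$, which is our allocation. □

### 4.2. Computational Issues

The original portfolio weights each period's contribution to the precision by its realized covariance. We show that this is an obstacle to fast computation, even when the volatility conditions hold.

In the *online matrix–vector problem*, a $k\times k$ Boolean matrix is given and $k$ Boolean vectors arrive one at a time. Each product must be reported before the next vector arrives. Henzinger et al. (2015) conjecture that for no $\eta>0$ can this be done in total time $O(k^{3-\eta})$ with error probability at most $1/3$.

THEOREM 4.2. *Consider one stock, the lag class of order $d$ for a scalar signal in $[0,1]$, and the standard Gaussian prior. Let $y_t\in\{0,1\}$ and $K_t\in\{1,2\}$. Suppose that an online algorithm reports the Cross–Barron position at the start of each of $4d^2$ periods to within $d^{-19}$, in total time $O(d^{3-\eta})$ for some $\eta>0$. Then the online matrix–vector conjecture is false.*

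*Proof.* See the Appendix.

These markets satisfy the volatility conditions with $\Gamma=2$. The next section shows that the portfolio of Theorem 4.1 can be run on them in polylogarithmic time per period.

## 5. A POLYLOGARITHMIC ALGORITHM

### 5.1. Main Theorem

THEOREM 5.1. *Fix a linear filter class with $d\ge2$. After a preparation that depends only on the class and takes a number of arithmetic operations and square roots polynomial in $d$, $m$ and $n$, recursion (2.2) can be run as follows. In period $t$ the algorithm receives $u_t$, returns $f_t$ and $g_t$ exactly, and then receives $\varepsilon_t$. For all input sequences it uses*
$$O\big((m+n)^3\log^2d\big)$$
*arithmetic operations in every period and stores $O((m+n)^2d)$ numbers.*

The theorem applies to recursive least squares and to the portfolio of Theorem 4.1. It applies to that of Theorem 3.1 with one projection onto $B$ and one gradient evaluation added per period. It also contains online convolution as a special case: in a scalar lag class, an initial impulse lets $\varepsilon_1,\dots,\varepsilon_d$ load any filter, and one then sets $\varepsilon_t=0$.

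The proof has two parts. We write (2.2) as a product of small polynomial matrices, and then evaluate such products online.

### 5.2. Reduction to a Matrix Product

Let $\xi_t=(u_t,u_{t-1},\dots,u_1,0,\dots)$ be the whole past. Let $Z$ insert a zero block at the front of a sequence, so that $Z'\xi_t=\xi_{t-1}$. We identify a sequence $(x_0,x_1,\dots)$ with the series $\sum_jx_jz^j$, so that $Z$ is multiplication by $z$. We use two descriptions of the class.

*Direct form.* We have $s_t=\mathcal C\xi_t$, where $\mathcal C=(G,FG,F^2G,\dots)$. The filter taking $u$ to $\tilde u$ is $\mathcal B(z)=D+zC(I-zF)^{-1}G$. Put
$$P_0=\mathcal C'\mathcal C,\qquad Y_0(z)=\big(I_n,\ \mathcal B(z)'\big),\qquad M_0=\operatorname{diag}(I_n,-I_n).$$
Then $Y_0'\xi_t=(u_t,\tilde u_t)$. Every finitely supported sequence is the past of some signal, so (2.1) says that
$$P_0-ZP_0Z'=Y_0M_0Y_0'. \tag{5.1}$$
Here $P_0$ is an orthogonal projection, and the columns of $Y_0$ have norm 1.

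*Polynomial form.* Let $Q(z)=\det(I-zF)$, and let $\bar u$ be the signal obtained by passing $u$ through the filter $1/Q$. Replace $u$ by $\bar u$ in the definition of $\xi_t$. Replace $\mathcal C$ by the coefficient sequence of $Q(z)(I-zF)^{-1}G$, and replace $Y_0$ by $QY_0$. Again $s_t=\mathcal C\xi_t$ and $Y_0'\xi_t=(u_t,\tilde u_t)$, so (5.1) still holds with $P_0=\mathcal C'\mathcal C$. Now $\mathcal C$ has degree less than $d$, and $Y_0$ has degree at most $d$.

In either form define
$$P_t=\mathcal C'A_t^{-1}\mathcal C,\qquad k_t=P_{t-1}\xi_t,\qquad v_t=1+\xi_t'k_t=1+g_t,\qquad h_t=\mathcal C'\theta_t,$$
with $P_{-1}=P_0$, $k_0=0$ and $v_0=1$. The Sherman–Morrison formula and (2.2) give
$$P_t=P_{t-1}-k_tk_t'/v_t,\qquad h_t=h_{t-1}+k_t\varepsilon_t',\qquad f_t=h_{t-1}'\xi_t. \tag{5.2}$$

LEMMA 5.1. *For $t\ge1$ define*
$$a_t=Y_{t-1}'\xi_t,\quad c_t=M_{t-1}a_t,\quad M_t=M_{t-1}-\frac{c_tc_t'}{v_t},\quad Y_t=Y_{t-1}-\frac{Zk_{t-1}a_t'}{v_{t-1}}. \tag{5.3}$$
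*Then*
$$k_t=Zk_{t-1}+Y_{t-1}c_t,\qquad v_t=v_{t-1}+a_t'c_t, \tag{5.4}$$
$$P_t-ZP_{t-1}Z'=Y_tM_tY_t'. \tag{5.5}$$

*Proof.* Equation (5.5) holds at time 0 by (5.1). Suppose it holds at time $t-1$. Multiplying it on the right by $\xi_t$ gives the first part of (5.4), and multiplying that by $\xi_t'$ gives the second. Hence
$$(k_t,Y_t)=(Zk_{t-1},Y_{t-1})R_t,\qquad R_t=\begin{pmatrix}1&-a_t'/v_{t-1}\\ c_t&I\end{pmatrix}.$$
The formulas for $c_t$, $v_t$ and $M_t$ imply $M_ta_t=c_tv_{t-1}/v_t$. Block multiplication then gives
$$R_t\operatorname{diag}(1/v_t,M_t)R_t'=\operatorname{diag}(1/v_{t-1},M_{t-1}). \tag{5.6}$$
Therefore
$$\frac{k_tk_t'}{v_t}+Y_tM_tY_t'=\frac{Zk_{t-1}k_{t-1}'Z'}{v_{t-1}}+Y_{t-1}M_{t-1}Y_{t-1}'. \tag{5.7}$$
With (5.2), this is (5.5) at time $t$. □

Let $q=1+2n+m$, and collect the long vectors in the $n\times q$ series $S_t(z)=(k_t,Y_t,h_t)$. The lemma says that
$$S_t=S_{t-1}\Theta_t,\qquad\Theta_t(z)=\begin{pmatrix}z&-za_t'/v_{t-1}&z\varepsilon_t'\\ c_t&I&c_t\varepsilon_t'\\0&0&I\end{pmatrix}. \tag{5.8}$$
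Write $u(z)=\sum_tu_t'z^t$ for the signal in use, and $[z^t]$ for the coefficient of $z^t$. The row vector
$$o_t=[z^t]\,u(z)S_{t-1}(z)=\xi_t'S_{t-1}$$
contains $a_t$ and $f_t$. Given $o_t$, we obtain $c_t$, $v_t$ and $M_t$ in $O(q^2)$ operations. Once $\varepsilon_t$ arrives we also have $\Theta_t$. It remains to compute $o_t$ quickly.

### 5.3. Evaluating the Product Online

LEMMA 5.2. *Let $S_0$ be an $n\times q$ series, $n\le q$, whose first $2^{J+2}$ coefficients are given, where $J\ge1$. In period $t$ an algorithm receives $u_t$, must return $o_t$, and then receives an arbitrary $q\times q$ matrix $\Theta_t(z)$ of degree at most 1. Put $S_t=S_{t-1}\Theta_t$. Suppose that either*

*(a) every $S_t$ has degree less than $2^J$, or*

*(b) there are fewer than $2^J$ periods.*

*Then $O(q^3J^2)$ operations in every period and $O(q^22^J)$ storage suffice.*

*Proof.* For $t\le0$ set $\Theta_t=I$ and $S_t=S_0$. Write
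$$\Theta_{\sigma,\tau}=\Theta_{\sigma+1}\cdots\Theta_\tau,\qquad u_{\sigma,\tau}=\sum_{\sigma<t\le\tau}u_t'z^t.$$
The *summary of length $\lambda$ at time $\sigma$* is the pair $(H,V)$, where $H=S_\sigma\bmod z^\lambda$ and $V$ consists of the terms of $u_{0,\sigma}S_\sigma$ of degrees $\sigma+1,\dots,\sigma+\lambda$. Thus $V$ records the effect of signals already seen, and $H$ records how signals not yet seen will act. At times $\sigma\le0$ the summary is $(S_0\bmod z^\lambda,0)$.

A summary can be advanced at the price of shortening it. For $\sigma\le\tau<\sigma+\lambda$, the summary of length $\sigma+\lambda-\tau$ at time $\tau$ is
$$\Big(H\Theta_{\sigma,\tau}\bmod z^{\sigma+\lambda-\tau},\ \ \text{the terms of }(V+u_{\sigma,\tau}H)\Theta_{\sigma,\tau}\text{ of degrees }\tau+1,\dots,\sigma+\lambda\Big). \tag{5.9}$$
Indeed, $V+u_{\sigma,\tau}H$ agrees with $u_{0,\tau}S_\sigma$ in degrees $\sigma+1,\dots,\sigma+\lambda$. No other degrees contribute to the terms retained, because $\Theta_{\sigma,\tau}$ has degree at most $\tau-\sigma$.

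For each level $j=0,\dots,J$ and each positive multiple $\tau$ of $2^j$, we schedule two jobs.

*The product job* computes $\Theta_{\tau-2^j,\tau}$ by the end of period $\tau+2^j-1$. At level 0 there is nothing to do. At level $j\ge1$ both halves of the product are ready by the end of period $\tau+2^{j-1}-1$. They are multiplied during the next $2^{j-1}$ periods.

*The summary job* computes the summary of length $4\cdot2^j$ at time $\tau$. It runs during periods $\tau+2^j,\dots,\tau+2^{j+1}-1$.

For $j<J$, let $\sigma$ be whichever of $\tau-3\cdot2^j$ and $\tau-4\cdot2^j$ is a multiple of $2^{j+1}$. The level $j+1$ summary at time $\sigma$ is either an initial summary or is finished by the end of period
$$\sigma+2^{j+2}-1\le\tau+2^j-1.$$
The three or four level $j$ products that make up $\Theta_{\sigma,\tau}$ are also ready by then. That summary has length $8\cdot2^j$, so (5.9) yields a summary at time $\tau$ of length at least $4\cdot2^j$.

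For $j=J$ in case (a), the job computes $S_\tau=S_{\tau-2^J}\Theta_{\tau-2^J,\tau}$ in full. It takes the first factor from the preceding job at that level, or from $S_0$. It then computes $V$ from the last $2^J$ signals up to time $\tau$. In case (b) no job occurs at level $J$.

At the start of period $t$, the level 0 summary at time $t-2$ is ready. We advance it to a summary $(H,V)$ at time $t-1$ and return
$$o_t=[z^t]V+u_t'H(0).$$

A job at level $j$ consists of a bounded number of products of polynomial matrices with $O(2^j)$ coefficients. By the fast Fourier transform it takes $O(q^3(j+1)2^j)$ operations, which we spread evenly over its periods. At most two jobs are active at each level. The cost per period is therefore $O(q^3\sum_{j\le J}(j+1))=O(q^3J^2)$. A result at level $j$ is needed for only $O(2^j)$ periods, so each level holds a bounded number of results. This gives the storage bound. □

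*Proof of Theorem 5.1.* Use the polynomial form. The preparation consists of normalizing $(F,G)$, completing it to an orthogonal matrix, and computing $Q$, $Y_0$ and the required roots of unity.

The filtered signal satisfies $\bar u_t=u_t-\sum_{j=1}^dQ_j\bar u_{t-j}$. One copy of the algorithm of Lemma 5.2 computes the sum. It takes input $\bar u_{t-1}$ in period $t$, with $S_0=z^{-1}(Q(z)-1)I_n$ and $\Theta_t=I$.

A second copy evaluates (5.8). The vector $k_t$ and the columns of $h_t$ lie in the range of $\mathcal C'$, so they have degree less than $d$. By (5.3), $Y_t$ has degree at most $d$. Case (a) therefore applies with $J=\lfloor\log_2d\rfloor+1$. From $o_t$ we read off $f_t$, and (5.4) gives $g_t=v_t-1$. □

### 5.4. Memory of Unknown Length

Since each order is now cheap, the investor need not choose one.

COROLLARY 5.1. *Under the volatility conditions there is a single strategy such that, for every $T$, every $\ell$ and every rule $\theta$ in the lag class of order $\ell$,*
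$$\log\frac{W_T(\theta)}{\widehat W_T}\le\frac12\operatorname{tr}(\theta K_*\theta')+\Gamma n\ell\log\Big(1+\frac{U_T}n\Big)+2\log(3+\log_2\ell).$$
*Its update in period $t$, and each evaluation of its position, take $O((m+n)^3\log^3(2t))$ operations, counting exponentials and logarithms as operations.*

*Proof.* For $i\ge0$, place a fraction $1/((i+1)(i+2))$ of initial wealth in the portfolio of Theorem 4.1 for the lag class of order $2^i$. Account $i=\lceil\log_2\ell\rceil$ gives the bound, by the remark after (2.3).

Up to time $2^i$, the states of accounts $i,i+1,\dots$ differ only by trailing zeros, so these accounts hold the same positions. Only $O(\log(2t))$ copies of the algorithm are therefore needed at time $t$. The copy of order $2^{i+1}$ is first needed at time $2^i+1$. Its preparation takes $O(q^22^i)$ operations, since $Q=1$ and $Y_0=(I,z^{2^{i+1}}I)$. It can be prepared and run over the stored data during the preceding $2^{i-1}$ periods, at a constant multiple of normal speed. The positions (4.2) are averaged using the account wealths, which are given by (4.4) and its analogue for part of a period. □

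### 5.5. A Note on Precision

Fast least squares recursions are known to be sensitive to rounding (Slock 1992). The operation count above would mean little if the numbers needed order $d$ digits. The next theorem shows that they do not.

THEOREM 5.2. *Let $N\ge2$ bound $T$, $m+n$, and all $|u_t|$. Suppose that the data and the first $8T$ coefficients of $\mathcal B(z)$ are supplied to $C_0\log N$ bits, where $C_0$ is a sufficiently large absolute constant.*

*(i) If also $|\varepsilon_t|\le N$ for all $t$, then $f_t$ and $g_t$ can be returned to within $1/N$ for all $t\le T$, using $O((m+n)^3\log^3N)$ bit operations in every period.*

*(ii) Suppose instead that $K_t\succeq K_*$, and that $N$ also bounds $|y_t|$, $|K_t|$ and $|K_*^{-1}|$. Then the allocations of Theorem 4.1 can be computed at the same cost, with a change of at most $1/N$ in $\log\widehat W_T$.*

*Proof.* See the Appendix.

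These bounds involve neither $d$ nor the distance of the eigenvalues of $F$ from the unit circle. This version stores $O((m+n)^2T)$ numbers.

## 6. CONCLUSION

For target classes built from a known stable linear filter of the past, the dimension of the state enters the cost of each period only through its logarithm. At constant realized covariance this is true of the Cross–Barron portfolio itself. When the covariance varies within fixed bounds, it is true of a portfolio whose regret coefficient is larger by the factor $\Gamma/m$. Under a standard conjecture it fails for accurate computation of the original portfolio.

The gain is in $d$ only, since the cost remains cubic in the number of stocks and signals. We also bound the covariance in every period, whereas Cross and Barron need uniform bounds only on average. Theorem 4.2 concerns the computation of one particular portfolio. It leaves open whether another polylogarithmic strategy could remove the factor $\Gamma/m$.

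## APPENDIX: PROOFS

### A.1 Proof of Theorem 4.2

The Cross–Barron position at the start of period $t$ is
$$s_t'\Big(I+\sum_{i<t}K_is_is_i'\Big)^{-1}\sum_{i<t}y_is_i. \tag{A.1}$$
Let $E$ be a $k\times k$ Boolean matrix. Put $d=2k$ and $\delta=d^{-3}$, and let $e_1,\dots,e_d$ be the coordinate vectors. Unless stated otherwise, $y_t=0$ and $K_t=1$.

We first store $E$ in the variances. For each $j=1,\dots,d-1$, send the signal $\delta$, then $j-1$ zeros, then $\delta$, then $d$ zeros. For each pair $i<i'$, exactly one period has state $\delta(e_i+e_{i'})$. All other states have at most one nonzero entry. In the period with state $\delta(e_i+e_{k+j})$, where $i,j\le k$, set $K_t=1+E_{ij}$. This phase takes at most $2d^2$ periods. It contributes $\delta^2H$ to the matrix in (A.1), where $H_{i,k+j}=1+E_{ij}$ and $\|H\|\le6d$.

When a vector $w$ arrives, send $d$ signals that bring the state to $\delta^2(0,w)$, and set $y_t=1$ in the last of these periods. Then send $d$ zeros, the signal $\delta^2$, and $d$ more zeros. The state passes through $\delta^2e_1,\dots,\delta^2e_d$. All $k$ vectors together take at most $2d^2$ periods and add a matrix of norm $O(d^3\delta^4)$. The inverse in (A.1) is thus $I-\delta^2H+O(d^3\delta^4)$ throughout this phase.

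Let $\bar w$ be the sum of the vectors received so far, so that $|\bar w|\le d^{3/2}$. When the state is $\delta^2e_i$ with $i\le k$ in the readout, the position (A.1) equals
$$-\delta^6\Big(\sum_j\bar w_j+(E\bar w)_i+O(d^{9/2}\delta^2)\Big).$$
Since $\delta^6=d^{-18}$, accuracy $d^{-19}$ determines the integer $(E\bar w)_i$ when $d$ is large. Subtracting its previous value gives $(Ew)_i$ before the next vector arrives. The reduction itself takes $O(d^2)$ operations on numbers of $O(\log d)$ bits, so the total time is subcubic by a power of $k$. □

### A.2 Proof of Theorem 5.2

We use the direct form and case (b) of Lemma 5.2. Let $\delta$ be a power of 2 close to $N^{-C_1}$, where $C_1$ is a large absolute constant. All stored numbers are rounded to multiples of $\delta$, with $M_t$ kept symmetric. Each polynomial product is computed exactly, by packing the coefficients into integers, and is then rounded.

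Call a quantity *moderate* if its norm is at most $N^c$, where $c$ is an absolute constant independent of $C_1$. Write $X\approx X^*$ if $(X-X^*)/\delta$ is moderate. Infinite sequences carry the $\ell^2$ norm. Polynomial matrices and summaries are normed by the sum of the operator norms of their coefficients. This norm is submultiplicative and does not increase when terms are discarded.

We shall show that all stored numbers are moderate, so that they have $O(\log N)$ bits. Integers of $r$ bits can be multiplied in $O(r\log r)$ bit operations (Harvey and van der Hoeven 2021). Each of the $O(\log N)$ levels then costs $O(q^3\log^2N)$ per period, as claimed. The error analysis uses three lemmas.

LEMMA A.1. *Let $0\le\sigma\le\tau$. Suppose that complex numbers $p_t,\psi_t$ satisfy*
$$p_t+\sum_{\sigma\le i<t}\frac{\xi_t'k_i}{v_i}\,p_i=\psi_t,\qquad\sigma\le t\le\tau.$$
*Then $\sum_t|p_t|^2/v_t\le\sum_t|\psi_t|^2$.*

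*Proof.* Write the system as $\mathcal Lp=\psi$. By (5.2), the $(t,i)$ entry of $\mathcal L\operatorname{diag}(v)\mathcal L'$ for $t\ge i$ is
$$\xi_t'(P_{\sigma-1}-P_{i-1})\xi_i+\xi_t'P_{i-1}\xi_i+1_{t=i}=\xi_t'P_{\sigma-1}\xi_i+1_{t=i}.$$
This matrix dominates $I$, so its inverse is dominated by $I$. The quadratic form of the inverse at $\psi$ is $\sum_t|p_t|^2/v_t$. □

LEMMA A.2. *In exact arithmetic, $k_t$, $v_t$, $a_t$, $c_t$, $M_t$, $Y_t$ and all products $\Theta_{\sigma,\tau}$ up to time $T$ are moderate. So are all products $\Phi_\tau\cdots\Phi_\sigma$, where $\Phi_t=I-k_t\xi_t'/v_t$.*

*Proof.* Since $0\preceq P_t\preceq I$, the claim holds for $k_t$ and $v_t$, and $v_t\ge1$. Put $X_t=Y_tM_t$. From (5.3), (5.4) and $M_ta_t=c_tv_{t-1}/v_t$ we get $X_t=X_{t-1}-k_tc_t'/v_t$. Unrolling the recursions for $Y_t$ and $X_t$ gives
$$a_{t+1}+\sum_{0\le i<t}\frac{\xi_t'k_i}{v_i}a_{i+1}=Y_0'\xi_{t+1},\qquad c_t+\sum_{1\le i<t}\frac{\xi_t'k_i}{v_i}c_i=X_0'\xi_t. \tag{A.2}$$
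By Lemma A.1, $a_t$ and $c_t$ are moderate. Summing (5.3) shows the same for $M_t$ and $Y_t$.

For any $w$ we have $\Phi_\tau\cdots\Phi_\sigma w=w-\sum_{i=\sigma}^\tau k_ip_i/v_i$, where $p$ solves the system of Lemma A.1 with $\psi_t=\xi_t'w$. This proves the last claim.

It remains to bound $\Theta_{\sigma,\tau}$, for which we may take $\sigma\ge0$. Fix $|z|=1$. Let $(p_t,r_t)$ be the first two blocks of a fixed row of $\Theta_{\sigma,t}(z)$, so that $(p_t,r_t)=(zp_{t-1},r_{t-1})R_t$ for $t>\sigma$. By (5.6),
$$\frac{k_tp_t}{v_t}+X_tr_t'=z\,\frac{Zk_{t-1}p_{t-1}}{v_{t-1}}+X_{t-1}r_{t-1}'.$$
Let $\phi_t=\sum_{i=\sigma}^tk_ip_i/v_i$, with $\phi_{\sigma-1}=0$. Summing the last display gives
$$X_tr_t'=w-\phi_t+zZ\phi_{t-1},\qquad t\ge\sigma,$$
where $w=\phi_\sigma+X_\sigma r_\sigma'$ is moderate. Now $p_t=zp_{t-1}+\xi_t'X_{t-1}r_{t-1}'$. Hence $\psi_t\equiv p_t+\xi_t'\phi_{t-1}$ satisfies
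$$\psi_\sigma=p_\sigma,\qquad\psi_t=z\psi_{t-1}+\xi_t'w.$$
So $\psi_t$ is moderate, and by Lemma A.1 so is $p_t$. The other two blocks of the row have increments $-zp_{t-1}a_t'/v_{t-1}$ and $p_t\varepsilon_t'$, so they are moderate too. Finally, a polynomial of degree at most $T$ that is moderate on the unit circle has a moderate sum of coefficient norms. □

LEMMA A.3. *Suppose that every product of consecutive factors in a list of linear maps has norm at most $\Lambda\ge1$. Evaluate such a product along a binary tree with at most $k$ nodes, adding an error of norm at most $\eta$ at each node, leaves included. If $k\Lambda\eta\le\frac12$, the total error is at most $2k\Lambda^2\eta$.*

*Proof.* Expand the computed product. Each error term corresponds to a nonempty set of nodes, none below another. It is the product of the errors at these nodes and the exact products between them. There are at most $k^i$ terms with $i$ errors, each of norm at most $\Lambda^{i+1}\eta^i$. Sum over $i\ge1$. □

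*Proof of part (i).* Let $\hat a_i,\hat c_i,\hat v_i,\hat M_i,\hat f_i$ be the computed values. Form $\hat\Theta_i$ from them by (5.8). Let $\hat S_i=(\hat k_i,\hat Y_i,\hat h_i)=S_0\hat\Theta_1\cdots\hat\Theta_i$, with the product taken exactly.

Assume that $\hat a_i,\hat c_i,\hat v_i,\hat M_i$ are within $\sqrt\delta$ of their exact values for all $i<t$. We show that their errors are then at most $N^c\delta$ for all $i\le t$, with $c$ independent of $t$. For large $C_1$ this is below $\sqrt\delta$, which closes the induction.

*Step 1: the online product is accurate.* By Lemmas A.2 and A.3, products of consecutive $\hat\Theta_i$ with $i<t$ are moderate, and $\hat S_i$ is within $N^c\sqrt\delta$ of $S_i$. A second application of Lemma A.3 shows that every stored product is $\approx$ the corresponding product of the $\hat\Theta_i$.

The maps (5.9) formed from the $\hat\Theta_i$ are linear in $(H,V)$ and have moderate norm. A chain of them equals the single map for the combined interval, followed by truncation. Each stored summary is reached from an initial summary by $O(J)$ such maps, each perturbed by $\approx0$ and followed by rounding. By Lemma A.3 once more, each stored summary is $\approx$ the corresponding summary of $\hat S$. Hence
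$$\hat a_i\approx\hat Y_{i-1}'\xi_i,\qquad\hat f_i\approx\hat h_{i-1}'\xi_i,\qquad i\le t. \tag{A.3}$$
In particular, the values computed in period $t$, and also $\hat k_t$ and $\hat Y_t$, are within $N^c\sqrt\delta$ of the exact ones. All these quantities are therefore moderate, and $\hat v_i\ge\frac12$.

*Step 2: the computed values nearly satisfy (5.2).* Identity (5.6) uses only the formulas for $c_i$, $v_i$ and $M_i$ in a single period, and holds whatever $a_i$ may be. Thus (5.6) and (5.7) hold for the hatted quantities with $\approx$ in place of equality. Define
$$\hat P_i=P_0-\sum_{j\le i}\hat k_j\hat k_j'/\hat v_j.$$
Summing (5.7) gives
$$\hat P_i-Z\hat P_{i-1}Z'\approx\hat Y_i\hat M_i\hat Y_i'.$$
Apply this at time $i-1$ to $\xi_i$, first on one side and then on both, and use (A.3). We get
$$\hat k_i-\hat P_{i-1}\xi_i\approx Z(\hat k_{i-1}-\hat P_{i-2}\xi_{i-1}),\qquad \hat v_i-\xi_i'\hat P_{i-1}\xi_i\approx\hat v_{i-1}-\xi_{i-1}'\hat P_{i-2}\xi_{i-1}.$$
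Since $Z$ is an isometry, these errors only add over time. Hence
$$\hat k_i\approx\hat P_{i-1}\xi_i,\qquad\hat v_i\approx1+\xi_i'\hat P_{i-1}\xi_i. \tag{A.4}$$

*Step 3: recursion (5.2) is stable.* By (A.4), $\hat P_i$ is $\approx$ the image of $\hat P_{i-1}$ under the map
$$P\mapsto P-\frac{P\xi_i\xi_i'P}{1+\xi_i'P\xi_i}.$$
The derivative of this map at $P_{i-1}$ is $E\mapsto\Phi_iE\Phi_i'$. By Step 1, $E_i=\hat P_i-P_i$ has norm at most $N^c\sqrt\delta$, so the second order remainder is $\approx0$. Thus $E_i\approx\Phi_iE_{i-1}\Phi_i'$ with $E_0=0$. Unrolling this and using Lemma A.2 gives $E_i\approx0$. By (A.4), $\hat k_i\approx k_i$ and $\hat v_i\approx v_i$.

The derivation of (A.2) applies to the hatted quantities with $\approx$ in place of equality. We may now replace $\hat k_i$ and $\hat v_i$ in it by $k_i$ and $v_i$. Lemma A.1 then gives $\hat a_i\approx a_i$ and $\hat c_i\approx c_i$, and summation gives $\hat M_i\approx M_i$. This closes the induction. Finally $\hat h_i=\sum_{j\le i}\hat k_j\varepsilon_j'\approx h_i$, so $\hat f_i\approx f_i$ by (A.3). □

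*Proof of part (ii).* Under (4.3), $\theta_t$ is an affine function of $\theta_{t-1}$. Its linear part $\Psi_t$ is the update with $y_t=0$. Inequality (4.5) holds for any starting value $\theta_{t-1}$. Taking $y_t=0$ and $\theta=0$ in it shows that $\|\Psi_t\vartheta\|_t\le\|\vartheta\|_{t-1}$ for every $\vartheta$. These norms differ from the Frobenius norm by moderate factors. Hence all products of consecutive $\Psi_t$ are moderate, and so are the exact $\theta_t$, $f_t$ and $\varepsilon_t$.

Apply part (i) with $N^{C_2}$ in place of $N$, replacing any negative computed $g_t$ by zero. Compute the corrections from (4.3) to the same accuracy. Let $\hat\theta_t$ be the exact solution of (2.2) for these computed corrections. As long as they stay within 1 of the exact corrections, part (i) applies and gives
$$\hat\theta_t-\theta_t=\Psi_t(\hat\theta_{t-1}-\theta_{t-1})+O(N^{c-C_2}),$$
with $c$ independent of $C_2$. By induction, the errors in $\theta_t$, $f_t$, $g_t$ and $\varepsilon_t$ are $O(N^{c-C_2})$ throughout, for a larger absolute $c$. The log growth (4.4) is a function of $(f_t,g_t)$ with moderate derivatives for moderate $f_t$ and moderate $g_t\ge0$. A large enough $C_2$ therefore makes the total change in log wealth at most $1/N$. □
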